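# A SUPERLINEAR FIRST-ORDER HYBRID PROXIMAL ALGORITHM FOR DEFINABLE CONVEX FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study the cost of solving the subproblems of hybrid proximal point methods when the solutions have no regularity. For a convex function $f:R^n\to R$ which attains its minimum and is accessible through exact values and subgradients, we construct a deterministic hybrid proximal algorithm whose iterates converge to a minimizer. If $f$ is definable in some o-minimal structure, then the objective gap and an $\varepsilon$-subgradient residual fall below $\delta$ after $o(\log(1/\delta))$ evaluations, all inner iterations included. No smoothness, uniqueness, error bound or knowledge of the optimal value is required, and $f$ may involve exponentials and logarithms. Under a Hölder error bound with any exponent, the iterates also converge $R$-superlinearly. The subproblems are solved by computing an approximate affine scaling symmetry with a linear program and extrapolating along it. We give an application to solvable monotone linear complementarity problems over definable cones, and we show that definability cannot be replaced by any finite order of smoothness.

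**Key words.** Proximal point algorithm, approximation criteria, superlinear convergence, o-minimal structure, oracle complexity.

## 1 Introduction and Motivation

Our subject is the problem

$$\text{find } x\in R^n \text{ such that } 0\in\partial f(x), \tag{1}$$

where $f:R^n\to R$ is convex, with a nonempty set of minimizers $S$ and optimal value $f^*$. The function is given by an *oracle* which, at a point $x$, returns $f(x)$ and an arbitrary element of $\partial f(x)$. We work in exact arithmetic and measure cost by the number of oracle calls.

The proximal point method [20] replaces (1) by a sequence of subproblems

$$\min_y\ c_kf(y)+\tfrac12\|y-x^k\|^2 . \tag{2}$$

In the hybrid method of Solodov and Svaiter [24], it is enough to find $y^k$, $\varepsilon_k\ge0$ and $v^k\in\partial_{\varepsilon_k}f(y^k)$ with

$$\|c_kv^k+y^k-x^k\|^2+2c_k\varepsilon_k\le\sigma^2\|y^k-x^k\|^2, \tag{3}$$

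where $\sigma<1$, and to set $x^{k+1}=x^k-c_kv^k$. This is one instance of their unified framework [25] for maximal monotone operators.

Large values of $c_k$ make the outer iterations fast and the subproblems hard. A superlinear rate is therefore meaningful only together with a bound on the inner work. Such a bound is given in [25, Section 4]: for a strongly semismooth monotone equation, two Newton steps per subproblem suffice near a solution at which all limiting Jacobians are nonsingular. We ask whether a superlinear rate, *with the inner work counted*, survives when nothing is assumed about the solutions.

Previous work on this question follows three main lines.

The first replaces nonsingularity by a Hölder error bound with a sufficiently large exponent; see [16, 9] and the references there. These results concern Newton-type methods for a smooth term plus a structured one.

The second treats nonsmooth functions directly. The $\mathcal{VU}$-algorithm [14] is fast under second-order and nondegeneracy conditions. The result closest to ours is that of Charisopoulos and Davis [3]. Their subgradient method converges superlinearly for possibly nonconvex functions with sharp growth and a semismoothness property, when the optimal value is known.

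The third line handles singular solutions by expanding a solution path in fractional powers of its parameter. It includes the endgames of numerical algebraic geometry [17, 8] and the reparametrized central paths of semidefinite optimization [15]. This approach needs algebraic or analytic data. Once exponentials and logarithms are present, such expansions need not exist. Even Hölder error bounds can then fail, as they do for the exponential cone [10].

Some hypothesis on $f$ is unavoidable. On the class of all convex functions, accuracy $\delta$ costs at least a multiple of $\log(1/\delta)$ oracle calls [18]. Our hypothesis is that $f$ is *definable in an o-minimal structure* on the real field [4, 6]. This covers semialgebraic and globally subanalytic functions. It also covers functions built from these, $\exp$, $\log$ and real powers by finitely many compositions, maxima and partial minimizations. It imposes no growth condition: $f$ may be nonsmooth in some directions and infinitely flat in others.

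The main goal of this paper is to prove that this hypothesis is sufficient. We construct one algorithm, which depends neither on $f$ nor on the structure. Its iterates converge to a solution of (1) for every convex $f$ with $S\neq\emptyset$. When $f$ is definable, it attains an objective gap $\delta$ after

$$o(\log(1/\delta))$$

oracle calls (Theorem 12). The underlying estimate for the subproblems is uniform on every normalized definable family of convex functions (Theorem 10). Thus a single method beats the order of the lower bound of [18] on all such families. These statements are asymptotic, in fixed dimension. We obtain no explicit modulus for the little $o$, and we make no claim of practical efficiency.

The idea is as follows. A function $\varphi$ which is homogeneous with respect to some weights satisfies Euler's identity

$$\langle\nabla\varphi(u),Au+b\rangle=\varphi(u)-\min\varphi . \tag{4}$$

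This identity is *linear* in the unknowns $A$, $b$ and $\min\varphi$. The matrix $A$ plays the role of the reciprocal multiplicity in Schröder's modification of Newton's method [22]. We show that, at most scales, a definable convex function satisfies an approximate form of (4) in coordinates which make its sublevel set round. We then show that finitely many samples of this identity suffice to predict a much smaller sublevel set.

Several ingredients have precedents. Normalizing convex sets to obtain limits with symmetries goes back to Benzécri [1]. Schulz [23] found weighted homogeneous principal parts for smooth convex functions of finite type. Differentiation along definable curves is how Bolte, Daniilidis and Lewis [2] prove that tame Lipschitz maps are semismooth. Our rounding procedure is the shallow-cut ellipsoid method [18, 7], and our schedule of trials resembles the restart schedule of [12].

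## 2 An extrapolation method for the subproblems

Let $B$ be the closed unit ball of $R^n$, and put

$$\kappa:=1+2n^{3/2}.$$

Denote by $\mathcal N$ the class of convex functions $h:R^n\to R$ which attain a minimum value $h^*$ and satisfy

$$\big|\,h(x)-h^*-\|x\|\,\big|\le2\qquad\text{for all }x\in R^n. \tag{5}$$

In Section 4, every subproblem (2) will be reduced to the minimization of some $h\in\mathcal N$. A *frame* is a pair $(z,L)$, where $z\in R^n$ and $L$ is an invertible $n\times n$ matrix.

**Definition 1** *Let $\alpha\ge1$. A convex function $\varphi$ with minimum value zero is $\alpha$-round if*

$$\varphi\le\alpha\ \text{ on }\alpha^{-1}B,\qquad \{\varphi\le1\}\subset\alpha B .$$

*Given $h\in\mathcal N$, a frame $(z,L)$ is $\alpha$-adapted to the scale $t\ge1$ if the rescaled function*

$$\varphi(u)=t\,\big(h(z+Lu)-h^*\big) \tag{6}$$

*is $\alpha$-round. When $\alpha=\kappa$, we simply say that the frame is adapted.*

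By (5), the frame $(0,I)$ is adapted to $t=1$. If $(z,L)$ is adapted to $t$, then $h(z)-h^*\le\kappa/t$. Our aim is therefore to find adapted frames for rapidly increasing scales.

**Lemma 2** *Let $h\in\mathcal N$, and let $t,t'\ge1$ satisfy $t/2\le t'\le2t$.*

1. *If $(z,L)$ is $\alpha$-adapted to $t$ and $\gamma\ge1$, then $\{t(h-h^*)\le\gamma\}\subset z+2\gamma\alpha LB$.*
2. *A frame adapted to $t$ is $4\kappa$-adapted to $t'$.*
3. *If $(z,L)$ is adapted to $t$ and $(z',L')$ is adapted to $t'$, then*
$$\|L^{-1}(z'-z)\|\le4\kappa^2,\qquad\|L^{-1}L'\|\le4\kappa^3 .$$

**Proof.** Let $u^*$ minimize the function (6). If $\varphi(u)\le\gamma$, then both $u^*$ and $u^*+(u-u^*)/\gamma$ lie in $\{\varphi\le1\}\subset\alpha B$. Hence $\|u\|\le(2\gamma-1)\alpha$, which proves the first item. The second follows by taking $\gamma=2$. The third follows from

$$z'+\kappa^{-1}L'B\subset\{t(h-h^*)\le2\kappa\}\subset z+4\kappa^2LB .\qquad∎$$

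The next procedure improves a moderately good frame. It can also be applied to a frame of unknown quality, because it verifies its own output.

**Algorithm 2.1 (Rounding)** *The input is a scale $t$ and a frame $(z,L)$. Set $(\hat z,\hat L):=(z,12\kappa^3L)$.*

1. *Call the oracle at $\hat z$ and at $\hat z\pm\hat Le_i/(2n)$, $i=1,\dots,n$. Let $\bar h$ be the least value of $h$ seen so far in this procedure. If all these $2n+1$ values are at most $\bar h+1/t$, go to Step 3.*

2. *Let $v$ be the subgradient returned at a point where this test fails. Replace $\hat z+\hat LB$ by the ellipsoid of least volume containing its intersection with*
$$\{x\mid\langle v,x-\hat z\rangle\le\|\hat L^\top v\|/(2n)\}.$$
*If this step has been executed more than $16n^2\log(192\kappa^5)$ times, report failure. Otherwise go to Step 1.*

3. *If $\|L^{-1}(\hat z-z)\|+\|L^{-1}\hat L\|<12\kappa^3$, report success and return $(\hat z,\hat L)$. Otherwise report failure.*

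The update in Step 2 is explicit, see [7, Chapter 3]. For $n\ge2$ it multiplies the volume by

$$\left(\frac{n^2-1/4}{n^2-1}\right)^{(n-1)/2}\frac{n+1/2}{n+1}\le e^{-1/(8n+8)}\le e^{-1/(16n)}.$$

For $n=1$ the factor is $3/4$, which obeys the same bound.

**Lemma 3** *Algorithm 2.1 makes $O(n^3\log(2n))$ oracle calls. If it succeeds, its output is adapted to $t$. It succeeds whenever its input is $4\kappa$-adapted to $t$.*

**Proof.** The bound on the cost is immediate. Let $E_0$ be the initial ellipsoid and $E$ the current one. By the subgradient inequality, and because $\bar h$ never increases, we always have

$$E\supset E_0\cap\{h\le\bar h+1/t\}. \tag{7}$$

Suppose that Step 3 is reached. The convex hull of the last test points contains $\hat z+(\kappa-1)^{-1}\hat LB$, so $h\le\bar h+1/t$ on that set. Since $h(\hat z)\ge\bar h$, every $v\in\partial h(\hat z)$ satisfies $\|\hat L^\top v\|\le(\kappa-1)/t$. Hence $h\ge\bar h-(\kappa-1)/t$ on $E$. If $E$ contains a minimizer of $h$, it follows that

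$$\hat z+(\kappa-1)^{-1}\hat LB\subset\{t(h-h^*)\le\kappa\}. \tag{8}$$

In the case of success, $E\subset\operatorname{int}E_0$. The convex set $\{h\le\bar h+1/t\}$ contains $\hat z$ and, by (7), does not meet the boundary of $E_0$. It is therefore contained in $E_0$, and so in $E$. In particular $\{t(h-h^*)\le1\}\subset E$, and (8) holds. Thus the output is adapted.

Now suppose that the input is $4\kappa$-adapted. Then $E_0$ contains $\{t(h-h^*)\le1\}$, and by (7) so does every $E$. Shrinking $z+(4\kappa)^{-1}LB$ towards a minimizer shows that this sublevel set contains a translate of $(4\kappa)^{-2}LB$. Comparing volumes, we see that Step 2 is executed at most $16n^2\log(192\kappa^5)$ times. So Step 3 is reached, and (8) holds. By Lemma 2, the left-hand side of (8) lies in $z+8\kappa^2LB$. The sum tested in Step 3 is then at most $8\kappa^2+8\kappa^2(\kappa-1)<12\kappa^3$. ∎

We next describe the approximate form of (4). Let $(z,L)$ be adapted to $t$. A *sample* is a pair $(u_i,v_i)$ with $v_i\in\partial h(z+Lu_i)$. To each sample we associate the computable quantities

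$$g_i:=tL^\top v_i,\qquad w_i:=1+\kappa+t\big(h(z+Lu_i)-h(z)\big)\ge1,\qquad\beta_i:=\|g_i\|/w_i .$$

For unknowns $A\in R^{n\times n}$, $b\in R^n$ and $\nu\in R$, put

$$\lambda_i:=\frac{\langle g_i,Au_i+b\rangle+\nu}{w_i}.$$

Given $\Lambda\ge1$ and $\tau\ge0$, consider the following system, in which $i$ and $l$ range over a collection of samples:

$$\text{all entries of }(A,b,\nu)\text{ lie in }[-\Lambda,\Lambda], \tag{9}$$

$$|\lambda_i-1|\le\tau(w_i+\beta_i), \tag{10}$$

$$|\lambda_i-\lambda_l|\le\tau\Big(\frac{w_i}{w_l}+\frac{w_l}{w_i}+\beta_i+\beta_l\Big), \tag{11}$$

$$|\lambda_i|\le\Lambda+\tau\beta_i . \tag{12}$$

These are linear inequalities in $(A,b,\nu,\tau)$, and $(0,0,0,1)$ satisfies them.

Condition (10) expresses Euler's identity at points where the rescaled function is of moderate size. To see why more is needed, consider $x_1^2+\max\{0,|x_2|-x_1\}$ and substitute $x=u/\sqrt t$. The rescaled function is

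$$u_1^2+\sqrt t\,\max\{0,|u_2|-u_1\},$$

which tends to $+\infty$ outside a cone. Samples inside the cone give no equation for the position of its vertex in the direction $u_2$. Outside the cone, Euler's identity holds asymptotically with a different degree, and (11) exploits this. Condition (12) deals with regions of exponential growth, where $\beta_i$ is very large.

Fix a sequence $u_1,u_2,\dots$ which is dense in $R^n$.

**Algorithm 2.2** *Set $t:=1$ and $(z,L):=(0,I)$. For $k=1,2,\dots$ perform the following steps.*

1. **(Fitting Step)** *Let $j$, the order of the iteration, be the largest integer such that $4^j$ divides $k$. Set $N:=2^j$ and $M:=4^j$. Call the oracle at $z$ and at $z+Lu_i$, $i=1,\dots,N$. Minimize $\tau\ge0$ subject to* (9)–(12) *for these $N$ samples, with $\Lambda=N$.*

2. **(Extrapolation Step)** *Let $\Phi_s$ be the flow of the affine vector field $Au+b$ just found. Apply Algorithm 2.1 to the scale $e^Mt$ and the trial frame*
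$$\big(z+L\Phi_{-M}(0),\ Le^{-MA}\big).$$
*In the case of success, replace $t$ by $e^Mt$ and $(z,L)$ by the output.*

3. **(Doubling Step)** *Replace $t$ by $2t$. Replace $(z,L)$ by the output of Algorithm 2.1 for this scale and the current frame. Set $t_k:=t$ and $z^k:=z$.*

**Proposition 4** *For every $h\in\mathcal N$ and every choice of subgradients by the oracle, Algorithm 2.2 is well defined, and*

$$t_k\ge2t_{k-1},\qquad h(z^k)-h^*\le\kappa/t_k,$$

*where $t_0:=1$. The first $k$ iterations make $O(kn^3\log(2n))$ oracle calls, with an absolute constant.*

**Proof.** By Lemmas 2 and 3, the Doubling Step always succeeds, and the current frame is adapted after each step. Each iteration uses Algorithm 2.1 twice. The number of samples in the first $k$ iterations is at most $\sum_j2^jk/4^j\le2k$. ∎

## 3 Convergence analysis

Fix an o-minimal structure on the real field. Let $\mathcal F\subset\mathcal N$ be a *definable family*. This means that $\mathcal F$ consists of the functions $h(a,\cdot)$, where $h$ is one definable function and $a$ ranges over a definable set of parameters.

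We use the following standard facts [4, 6].

- First-order formulas in definable sets describe definable sets. Elements can be selected definably from a definable family of nonempty sets.
- A definable set is a finite union of connected cells, and those which are not open are nowhere dense. A definable function on an open set is $C^1$ on an open dense subset.
- In a definable family of subsets of $R$, each member is a union of a uniformly bounded number of points and intervals. In a definable family of functions of one variable, each domain splits into a uniformly bounded number of points and open intervals on which the function is $C^1$ and monotone.
- If a definable subset of $R^n\times R^n$ has dimension at most $n$, then its fibers are finite outside a definable nowhere dense subset of $R^n$.

The third fact has a consequence that we use repeatedly. Write $\dot\psi:=t\,d\psi/dt$, and call $dt/t$ the *logarithmic measure*. If $\psi$ belongs to a definable family of functions on subsets of $[1,\infty)$, and $|\psi|\le\Omega$ on the part of its domain in an interval $J$, then

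$$\int_{J\cap\operatorname{dom}\psi}|\dot\psi|\,\frac{dt}t\le C\Omega, \tag{13}$$

where $C$ depends only on the family.

We also need the definability of limits, which goes back to [13].

**Theorem 5** *[5, 11] Suppose that closed sets $X_m$, all belonging to one definable family, converge to $X$ in the sense of Painlevé–Kuratowski. Then $X$ is definable, and $\dim X\le\sup_m\dim X_m$.*

The result is usually stated for Hausdorff limits of compact sets. The version above follows by mapping the space semialgebraically onto an open ball, taking closures and passing to a subsequence.

Our first task is to show that the linear program has a small optimal value at most scales. Let $R\ge1$, $\tau\in(0,1]$ and $\Lambda\ge\kappa+3$. Call a scale $t$ *$(R,\tau,\Lambda)$-good* for $h$ if, for every frame adapted to $t$, some $(A,b,\nu)$ satisfies (9)–(12) simultaneously for *all* samples with $\|u_i\|\le R$. Otherwise call it *bad*.

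**Proposition 6** *There are a constant $C$, depending only on $\mathcal F$, and a constant $C'$, depending only on $\mathcal F$, $R$ and $\tau$, with the following property. For every $h\in\mathcal F$ and $T\ge1$, the bad scales in $[1,T]$ form at most $C$ points and intervals, whose total logarithmic measure is at most*

$$\frac C\Lambda\log T+C' .$$

**Proof.** We regard $R$, $\tau$, $\Lambda$ and the parameter of $h$ as parameters in all definable selections below. The constants supplied by (13) are then independent of them. Goodness is a first-order condition, which gives the bound on the number of points and intervals.

Adapted frames exist at every scale, by Lemmas 2 and 3. Select definably a frame $(z_t,L_t)$ adapted to $t$, in such a way that at every bad scale the system has no solution for this frame. For all but finitely many $t$ we can define

$$A_t:=-L_t^{-1}\dot L_t,\qquad b_t:=-L_t^{-1}\dot z_t,\qquad\nu_t:=1+\kappa-t\big(h(z_t)-h^*\big)\in[1,1+\kappa].$$

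By Lemma 2, the definable family of functions

$$t\in[s,2s]\ \mapsto\ L_s^{-1}(L_t,\,z_t-z_s),\qquad s\ge1,$$

is uniformly bounded, and so are the matrices $L_t^{-1}L_s$. Applying (13) on dyadic intervals, we obtain

$$\int_1^T\big(\|A_t\|+\|b_t\|\big)\frac{dt}t\le C(1+\log T).$$

Hence $(A_t,b_t,\nu_t)$ satisfies (9) outside a subset of $[1,T]$ of logarithmic measure at most $C(1+\log T)/\Lambda$.

Let $Z$ be the set of bad scales at which (9) does hold. At each $t\in Z$, one of (10)–(12) fails for some samples $(u,v)$ and $(u',v')$ with $u,u'\in RB$. Select these definably in $t$. Denote their associated quantities by $g,w,\beta,\lambda$ and $g',w',\beta',\lambda'$, and drop the subscript $t$.

For $x:=z+Lu$ we have

$$w-\nu=t\big(h(x)-h^*\big),\qquad\dot x=L(\dot u-Au-b).$$

The function $s\mapsto h(x(s))-\langle v(t),x(s)\rangle$ has a minimum at $s=t$. Therefore $t\,dh(x)/dt=\langle v,\dot x\rangle$ at all but finitely many $t\in Z$. Differentiating $w-\nu$ gives

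$$\dot w-\dot\nu=w-\nu+\langle g,\dot u\rangle-\langle g,Au+b\rangle,$$

that is,

$$\lambda=1-\frac{\dot w}w+\frac{\dot\nu+\langle g,\dot u\rangle}w . \tag{14}$$

The same identity holds for the primed quantities.

The functions

$$u,\quad u',\quad\nu,\quad\frac1w,\quad\frac1{w'},\quad\frac w{w+w'}$$

are bounded in terms of $R$ and $n$. By (13), their dotted derivatives all have norm at most $\tau/4$, outside a set whose logarithmic measure is bounded in terms of $\mathcal F$, $R$ and $\tau$. At the remaining scales, the last term of (14) has absolute value at most $\tau(1+\beta)/4$. Moreover,

$$\Big|\frac{\dot w}w\Big|\le\frac\tau4w,\qquad\Big|\frac{\dot w}w-\frac{\dot w'}{w'}\Big|\le\frac\tau4\,\frac{(w+w')^2}{ww'}\le\frac\tau2\Big(\frac w{w'}+\frac{w'}w\Big).$$

These estimates and their primed versions imply (10) and (11).

It remains to consider (12). By (5), we have $z+\kappa^{-1}LB\subset(\kappa+2)B$. Using (5) again, $1\le w\le C_nRT$ for $t\le T$, where $C_n$ depends only on $n$. Since $w$ has boundedly many intervals of monotonicity,

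$$\int_{Z\cap[1,T]}\Big|\frac{\dot w}w\Big|\frac{dt}t\le C\log(C_nRT).$$

Thus $|\dot w/w|\le\Lambda-2$ outside a set of logarithmic measure at most $2C\log(C_nRT)/\Lambda$, and similarly for $w'$. Off all the exceptional sets, (14) also gives (12).

At each scale of $Z$ one of the inequalities fails. Hence $Z\cap[1,T]$ is covered by the exceptional sets, up to finitely many points. Adding their measures completes the proof. ∎

The linear program need not return the vector field constructed in this proof. We must therefore show that *every* solution with small $\tau$ leads to a successful extrapolation. We do so by studying limits of rescaled functions.

For each $h\in\mathcal F$ and $t\ge1$, select definably, once and for all, an adapted *reference frame*. Call the corresponding function (6) the *reference function*. With a finite convex function $\varphi\ge0$ we associate the closed set

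$$Y(\varphi):=\Big\{\Big(u,\ \frac g{1+\varphi(u)+\|g\|}\Big)\ \Big|\ g\in\partial\varphi(u)\Big\}\subset R^n\times B .$$

Limits of these sets retain information at points where the functions tend to infinity.

**Lemma 7** *Let $\varphi_m$ be reference functions which epi-converge to $\varphi$, and suppose that $Y(\varphi_m)\to Y$. Then $\varphi$ is closed, convex, definable and $\kappa$-round. Let $K$ be the closure of its domain. There are finitely many open sets $U_0,\dots,U_p$, depending only on $\varphi$ and $Y$, with the following properties.*

1. *$U_0$ is a dense subset of $\operatorname{int}K$, and $\varphi$ is $C^1$ on $U_0$.*
2. *$U_1,\dots,U_p$ are connected, and their union $U$ is a dense subset of $R^n\setminus K$. Over $U$, the set $Y$ is the graph of a continuous map $G$.*
3. *On each $U_\iota$ with $\iota\ge1$, the function $\rho:=1-\|G\|$ is either positive or identically zero. Furthermore,*
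$$\rho(u)+\langle G(u),y-u\rangle\le0\qquad\text{for all }u\in U,\ y\in K. \tag{15}$$

**Proof.** The epi-limit is closed and convex, and it is definable by Theorem 5. The minimizers of $\varphi_m$ lie in $\kappa B$, so $\min\varphi=0$. Epi-convergence gives $\varphi\le\kappa$ on $\kappa^{-1}B$ and $\{\varphi<1\}\subset\kappa B$. By convexity, $\{\varphi\le1\}\subset\kappa B$ as well. Item 1 follows from definability.

By [21, Theorem 7.17],

$$\varphi_m\to\varphi\ \text{ uniformly on compact sets disjoint from the boundary of }K. \tag{16}$$

Outside $K$, this means uniform divergence to $+\infty$.

The map $(u,g)\mapsto u+g$ is a definable bijection from the graph of $\partial\varphi_m$ onto $R^n$. Hence $\dim Y(\varphi_m)\le n$. By Theorem 5, $Y$ is definable and $\dim Y\le n$. Its fibers are nonempty, because $B$ is compact, and they are finite over a definable open dense set.

We claim that a finite fiber, over a point $u$ say, is a singleton. Surround its points by disjoint open balls. For a small ball $O$ around $u$ and all large $m$, the fibers of $Y(\varphi_m)$ over $O$ lie in the union of these balls, and together they meet each of them. On the other hand, the part of $Y(\varphi_m)$ over $O$ is connected, because $\partial\varphi_m$ is upper semicontinuous with nonempty compact convex values. The claim follows.

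A bounded map with closed graph is continuous, so we obtain $G$. A cell decomposition now gives $U_1,\dots,U_p$. Note also that

$$u_m\to u\in U,\quad g_m\in\partial\varphi_m(u_m)\quad\Longrightarrow\quad\frac{g_m}{1+\varphi_m(u_m)+\|g_m\|}\to G(u). \tag{17}$$

Finally, let $u\in U$, $y\in\operatorname{int}K$ and $g_m\in\partial\varphi_m(u)$. Divide the inequality

$$1+\varphi_m(u)+\langle g_m,y-u\rangle\le1+\varphi_m(y)$$

by $1+\varphi_m(u)+\|g_m\|$, and use (16) and (17). This gives (15) for $y\in\operatorname{int}K$, and hence for $y\in K$. ∎

The next lemma turns the limiting equations into an exact symmetry.

**Lemma 8** *In the setting of Lemma 7, let $\xi$ be an affine vector field with flow $\Psi_s$. Suppose that, for some real numbers $\gamma_0,\dots,\gamma_p$,*

$$\langle\nabla\varphi,\xi\rangle=\varphi-\gamma_0\ \text{ on }U_0,\qquad\langle G,\xi\rangle=\gamma_\iota\rho\ \text{ on }U_\iota,\quad\iota=1,\dots,p. \tag{18}$$

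*Then $\varphi\circ\Psi_s=e^s\varphi$ for all $s\in R$.*

**Proof.** We first show that the flow preserves $K$. Let $y$ be a boundary point of $K$, and let $u\to y$ within $U$. By (15), $\rho(u)\le\|u-y\|\to0$, and every cluster point of $G(u)$ is a unit outer normal to $K$ at $y$. There are only finitely many constants $\gamma_\iota$, so (18) shows that this normal is orthogonal to $\xi(y)$.

Let $\chi$ be the gauge of $K$, which is finite because $0\in\operatorname{int}K$. If $\chi$ is differentiable at $u$ and $\chi(u)>0$, then $\nabla\chi(u)$ gives the only normal direction at $u/\chi(u)$. It is therefore orthogonal to $\xi(u/\chi(u))$. The normal cone at a boundary point $y$ is generated by $\partial\chi(y)$, which is the convex hull of limits of such gradients [19, Corollary 23.7.1 and Theorem 25.6]. Thus *every* normal at $y$ is orthogonal to $\xi(y)$.

Let $P$ be the projection onto $K$. Along a trajectory $u(s)$ of $\xi$, we get

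$$\Big|\frac d{ds}\tfrac12\operatorname{dist}(u,K)^2\Big|=|\langle u-Pu,\xi(u)-\xi(Pu)\rangle|\le\|\xi'\|\operatorname{dist}(u,K)^2 .$$

By Gronwall's inequality, applied in both time directions, $\Psi_s(K)=K$. Hence $\Psi_s$ also preserves $\operatorname{int}K$.

By [19, Theorems 25.5 and 25.6], the first identity in (18) extends to all subgradients at all points of $\operatorname{int}K$. Integrating it along trajectories gives

$$\varphi\circ\Psi_s-\gamma_0=e^s(\varphi-\gamma_0)\quad\text{on }\operatorname{int}K.$$

The infimum of $\varphi$ over $\operatorname{int}K$ is zero, so taking infima yields $\gamma_0=0$. The closed convex functions $\varphi\circ\Psi_s$ and $e^s\varphi$ now agree on the common nonempty interior of their domains. They therefore agree everywhere. ∎

We now show that finitely many samples force (18).

**Proposition 9** *Let $\varphi$ and $Y$ be limits as in Lemma 7. There exists $N_0$ with the following property. Consider a sequence of iterations of Algorithm 2.2, possibly taken from runs on different members of $\mathcal F$, which all have the same order $j$ with $2^j\ge N_0$. Let $\varphi_m$ be the reference function at the starting scale of the $m$-th of these iterations, and let $\tau_m$ be the optimal value of its linear program. Suppose that $\varphi_m$ epi-converges to $\varphi$, that $Y(\varphi_m)\to Y$, and that $\tau_m\to0$. Then the Extrapolation Step succeeds for all large $m$.*

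**Proof.** *Choice of $N_0$.* On $U_0$, consider the linear span of $1$, $\varphi$ and the functions $\langle\nabla\varphi,\xi\rangle$ with $\xi$ affine. On each other $U_\iota$, consider the span of $\rho$ and the functions $\langle G,\xi\rangle$.

Each of these is a finite-dimensional space of continuous functions. Choose points of $U_\iota$ at which the evaluation matrix of a basis is nonsingular. It stays nonsingular when the points are moved slightly. We thus obtain finitely many open balls in $U_\iota$ such that a function in the space is identically zero as soon as it has a zero in each ball.

Let $\mathcal H$ be the compact set of affine maps $Hu=Vu+d$ with $\|d\|\le4\kappa^2$ and $\|V\|,\|V^{-1}\|\le4\kappa^3$. By density of $\{u_i\}$ and compactness of $\mathcal H$, there is $N_0$ such that $\{Hu_1,\dots,Hu_{N_0}\}$ meets all the chosen balls, for every $H\in\mathcal H$.

*Passage to the limit.* It suffices to prove that every subsequence contains a successful iteration. By Lemma 2, the rescaled function in the algorithm's frame is $\varphi_m\circ H_m$ for some $H_m\in\mathcal H$. Let $(A_m,b_m,\nu_m)$ be the computed solution, and transfer its vector field to the reference coordinates by

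$$\xi_m(H_mu):=V_m(A_mu+b_m).$$

The number $N=2^j$ is fixed. By (9), we may assume that $H_m\to H$, that $\xi_m\to\xi$, and that $\nu_m$ converges.

For the $i$-th sample, suppressing $m$ in the sample quantities, we have

$$g_i=V_m^\top\hat g_i,\quad\hat g_i\in\partial\varphi_m(H_mu_i),\qquad w_i=\varphi_m(H_mu_i)+\mu_m,$$

$$\lambda_i=\frac{\langle\hat g_i,\xi_m(H_mu_i)\rangle+\nu_m}{w_i}.$$

Here $\mu_m\in[1,1+\kappa]$ does not depend on $i$. We may assume that $\nu_m-\mu_m\to\gamma_0$.

Suppose first that $Hu_i\in U_0$. By (16) and [19, Theorem 24.5], $\hat g_i\to\nabla\varphi(Hu_i)$, and $w_i$, $\beta_i$ stay bounded. By (10), $\lambda_i\to1$. This is the first identity of (18) at the point $Hu_i$.

Suppose next that $Hu_i\in U_\iota$ with $\iota\ge1$. Then $\varphi_m(H_mu_i)\to\infty$. Put

$$\rho_i:=\frac{1+\varphi_m(H_mu_i)}{1+\varphi_m(H_mu_i)+\|\hat g_i\|}.$$

By (17),

$$\rho_i\to\rho(Hu_i),\qquad\lambda_i\rho_i\to\langle G(Hu_i),\xi(Hu_i)\rangle,\qquad\beta_i\rho_i\le4\kappa^3 .$$

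If $\rho\equiv0$ on $U_\iota$, multiply (12) by $\rho_i$. In the limit we obtain $\langle G,\xi\rangle=0$ at $Hu_i$.

If $\rho>0$ on $U_\iota$, then $\beta_i$ stays bounded. Moreover, (17) shows that the ratios $\|g\|/(1+\varphi_m(u))$, $g\in\partial\varphi_m(u)$, are bounded on compact subsets of $U_\iota$, uniformly for large $m$. So the functions $\log(1+\varphi_m)$ are locally Lipschitz on the connected open set $U_\iota$, uniformly for large $m$. Hence $w_i/w_l$ stays bounded whenever $Hu_i,Hu_l\in U_\iota$. By (11), $\lambda_i-\lambda_l\to0$. Thus $\langle G,\xi\rangle/\rho$ takes a single value $\gamma_\iota$ at all the points $Hu_i$, $i\le N$, that lie in $U_\iota$.

We have verified (18) at all limiting sample points in $U_0\cup U$. By the choice of $N_0$, (18) holds identically, and Lemma 8 applies.

*The trial frame.* Let $\Psi^m_s$ be the flow of $\xi_m$. The rescaled function for the trial frame and the trial scale is

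$$\psi_m:=e^M\varphi_m\circ\Psi^m_{-M}\circ H_m .$$

Since $M$ is fixed, $\psi_m$ epi-converges to

$$\psi:=e^M\varphi\circ\Psi_{-M}\circ H=\varphi\circ H .$$

This function is also the epi-limit of the $\kappa$-round functions $\varphi_m\circ H_m$, so it is $\kappa$-round. As in (16), it follows that $\psi_m\le4\kappa$ on $(4\kappa)^{-1}B$ for large $m$.

There are points $y_m$, converging to a minimizer of $\psi$, with $\psi_m(y_m)\to0$. If $\{\psi_m\le1\}\not\subset4\kappa B$ for infinitely many $m$, then by convexity infinitely many of these sets meet the sphere of radius $4\kappa$. In the limit, $\{\psi\le1\}$ meets that sphere, which is impossible.

So the trial frame is $4\kappa$-adapted for large $m$, and Lemma 3 completes the proof. ∎

We can now establish the rate of Algorithm 2.2.

**Theorem 10** *Let $\mathcal F\subset\mathcal N$ be a definable family. Then*

$$\frac{\log t_k}k\to\infty,$$

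*uniformly over $h\in\mathcal F$ and over the choices of the oracle. Consequently, as $\delta\to0$, Algorithm 2.2 reaches $t_k\ge\kappa/\delta$, and so certifies $h(z^k)-h^*\le\delta$, after $o(\log(1/\delta))$ oracle calls, uniformly on $\mathcal F$.*

**Proof.** Suppose not. Then there is $\Gamma$ such that, for arbitrarily large $k$, some run on a member of $\mathcal F$ satisfies $\log t_k\le\Gamma k$. Call $\log(t_i/t_{i-1})$ the *gain* of iteration $i$. With $C$ from Proposition 6, fix $\Lambda\ge\kappa+3$ such that $C\Gamma/(\Lambda\log2)\le1/4$.

Fix also dense sequences in $R^{n+1}$ and in $R^{2n}$. For a reference function $\varphi_t$, consider the distances from the first $m$ points of these sequences to the epigraph of $\varphi_t$ and to $Y(\varphi_t)$, respectively. These $2m$ functions of $t$ are uniformly bounded and belong to definable families. Hence $[1,t_k]$ can be divided into at most $C_m$ points and intervals such that:

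- each of the $2m$ distances varies by at most $1/m$ on each piece;
- each piece is either entirely $(m,1/m,\Lambda)$-good or entirely bad.

Here $C_m$ does not depend on the run or on $k$.

Given $m$, take a run as above with $k$ very large. An interval of logarithmic length $\ell$ contains at most $1+\ell/\log2$ of the scales $t_i$. By Proposition 6 and the choice of $\Lambda$, at least $k/2$ of the first $k$ iterations start at good scales.

The iterations starting in one good piece form a block of consecutive integers. Blocks with fewer than $m$ elements contain at most $mC_m\le k/6$ iterations altogether. The other blocks therefore contain at least $k/3$ iterations, and their total gain is at most $\Gamma k$. So there is a block $I_m$ such that

$$|I_m|\ge m,\qquad\text{the total gain on }I_m\text{ is at most }3\Gamma|I_m| . \tag{19}$$

Choose one iteration from each $I_m$. By compactness of set convergence [21, Theorem 4.18], along a subsequence the corresponding reference functions epi-converge to some $\varphi$, and their sets $Y(\cdot)$ converge to some $Y$. We keep only this subsequence. By the construction of the pieces, *every* choice of one iteration from each block gives the same limits.

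Let $N_0$ be given by Proposition 9, and fix $j_0$ with $2^{j_0}\ge\max\{N_0,\Lambda\}$. Fix $j\ge j_0$. Once $m\ge\max_{i\le2^j}\|u_i\|$, the linear program of every iteration of order $j$ in $I_m$ has optimal value at most $1/m$. It follows that, for large $m$, all these iterations have a successful Extrapolation Step. Otherwise we could select a sequence of failures contradicting Proposition 9.

Among any $4^{j+1}$ consecutive positive integers, exactly three have order $j$. Each success of order $j$ gains at least $4^j$. The iterations of order $j$ therefore contribute at least

$$\tfrac34|I_m|-3\cdot4^j$$

to the gain on $I_m$. Sum over $j=j_0,\dots,j_0+J-1$, divide by $|I_m|$, and let $m\to\infty$. By (19), we get $3J/4\le3\Gamma$. Since $J$ is arbitrary, this is a contradiction.

The statement about oracle calls follows from Proposition 4. ∎

## 4 The hybrid proximal algorithm and monotone complementarity problems

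We return to problem (1). Uniformity in Theorem 10 is essential here, because the subproblem changes at every outer iteration.

Given $x\in R^n$, $c\ge16$ and a radius $r\ge1$, let

$$p(y):=cf(y)+\tfrac12\|y-x\|^2,\qquad W:=\max_{i,\pm}\,p\big(x\pm4\sqrt n\,re_i\big)-p(x).$$

By strong convexity, $W\ge8nr^2$. The convex function

$$\tilde p(u):=\frac{p(x+ru)-p(x)}W$$

vanishes at zero and is at most $1$ on $4B$. Hence $|\tilde p|\le1$ on $4B$. Define

$$h(u):=\begin{cases}\max\{\tilde p(u),\,\|u\|-2\},&\|u\|<4,\\ \|u\|-2,&\|u\|\ge4.\end{cases} \tag{20}$$

The two formulas agree for $3\le\|u\|<4$, so $h$ is convex. Also $h^*\in[-1,0]$, and (5) follows. One oracle call for $h$ requires at most one call for $f$. If $f$ is definable, the functions (20), indexed by $(x,c,r)$, form a definable family.

**Algorithm 4.1** *Choose $x^0\in R^n$ and $\sigma\in(0,1)$. Set $c_0:=16$, $r:=1$ and $k:=0$.*

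1. **(Inner Step)** *Call the oracle at $x^k$ and form* (20) *for $(x^k,c_k,r)$. Run Algorithm 2.2 until an iteration ends with $t\ge2\kappa c_kW$. With $z$ the center of the last frame, set $y^k:=x^k+rz$.*

2. **(Aggregation Step)** *Let $\check f$ be the maximum of the affine minorants of $f$ supplied by the oracle in the Inner Step. Compute the minimizer $\check y$ of*
$$\check p:=c_k\check f+\tfrac12\|\cdot-x^k\|^2,$$
*and set*
$$v^k:=(x^k-\check y)/c_k,\qquad\varepsilon_k:=f(y^k)-\check f(\check y)-\langle v^k,y^k-\check y\rangle,$$
$$\Delta_k:=\|c_kv^k+y^k-x^k\|^2+2c_k\varepsilon_k .$$
*If $\Delta_k>1/c_k$, double $r$ and return to the Inner Step.*

3. **(Hybrid Step)** *If* (3) *holds, set $x^{k+1}:=x^k-c_kv^k$. Otherwise set $x^{k+1}:=x^k$. Set $c_{k+1}:=c_k^2$, increase $k$ by one, and go to the Inner Step.*

Since $v^k\in\partial\check f(\check y)$ and $\check f\le f$, we have $\varepsilon_k\ge0$ and $v^k\in\partial_{\varepsilon_k}f(y^k)$. Every step which moves $x^k$ is thus a step of the method of [24]. By [25, Proposition 4], it belongs to the unified framework of that paper. Expanding the squares also gives

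$$\Delta_k=2\big(p(y^k)-\check p(\check y)\big). \tag{21}$$

**Lemma 11** *If $r\ge2\operatorname{dist}(x^k,S)$, then $\Delta_k\le1/c_k$.*

**Proof.** Define $\check h$ by (20), with $\check p$ in place of $p$ and with the same $W$. Since $\check p\le p$ and $\check p(x^k)=p(x^k)$, we have $\check h\in\mathcal N$. All answers given by the oracle for $h$ are also valid answers for $\check h$. The run of Algorithm 2.2 is therefore also a run on $\check h$, and Proposition 4 yields

$$h(z)\le\min\check h+\frac1{2c_kW}.$$

In particular $h(z)\le1$, so $\|z\|\le3$ and $\tilde p(z)\le h(z)$. On $B$, the maximum defining $\check h$ is attained by its first term. Hence

$$p(y^k)\le\check p(\hat y)+\frac1{2c_k}, \tag{22}$$

where $\hat y$ minimizes $\check p$ on $x^k+rB$.

The exact minimizer $y^*$ of $p$ satisfies $\|y^*-x^k\|\le\operatorname{dist}(x^k,S)\le r/2$. Also $\check p(y^*)\le p(y^*)\le p(y^k)$. By (22) and strong convexity,

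$$\|y^*-\hat y\|^2\le1/c_k<r^2/4 .$$

So $\hat y$ is interior to the ball, and therefore $\hat y=\check y$. The assertion follows from (21) and (22). ∎

Let $n_k$ be the total number of oracle calls made by Algorithm 4.1 through iteration $k$, and put

$$\delta_k:=\max\{f(y^k)-f^*,\ \|v^k\|,\ \varepsilon_k\}.$$

The output of iteration $k$ remains the current one until call number $n_{k+1}$. We therefore state rates in terms of $n_{k+1}$.

**Theorem 12** *Let $f:R^n\to R$ be convex with $S\neq\emptyset$, and let $D:=\operatorname{dist}(x^0,S)$.*

1. *Algorithm 4.1 is well defined. The sequence $\{x^k\}$ is Fejér monotone with respect to $S$, and $\{x^k\}$, $\{y^k\}$ converge to the same point $\bar x\in S$. Moreover, $\delta_k\le(1+D)^2/c_k$, and $n_k=O(n^3\log(2n)\log c_k)$ for all sufficiently large $k$.*

2. *If $f$ is definable in some o-minimal structure, then $n_{k+1}=o(\log c_k)$. Consequently,*
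$$\lim_{k\to\infty}\delta_k^{\,1/n_{k+1}}=0,$$
*and $\delta_k\le\delta$ is reached after $o(\log(1/\delta))$ oracle calls.*

3. *Suppose that $f$ is definable and that, for some $C,\theta>0$,*
$$\operatorname{dist}(y,S)\le C(f(y)-f^*)^\theta\quad\text{for all }y\text{ near }\bar x .$$
*Then also*
$$\lim_{k\to\infty}\|x^{k+1}-\bar x\|^{1/n_{k+1}}=0 .$$

**Proof.** Let $x^*\in S$. Then $\langle v^k,y^k-x^*\rangle\ge-\varepsilon_k$. When (3) holds, the usual estimate of [24] gives

$$\begin{aligned}\|x^k-x^*\|^2-\|x^{k+1}-x^*\|^2&=\|x^k-y^k\|^2-\|x^{k+1}-y^k\|^2+2c_k\langle v^k,y^k-x^*\rangle\\&\ge\|x^k-y^k\|^2-\Delta_k\ \ge\ 0 .\end{aligned}$$

So $\{x^k\}$ is Fejér monotone, and $\operatorname{dist}(x^k,S)\le D$. By Lemma 11, the radius is doubled only finitely many times in the whole run.

By (21) and $\check p\le p$,

$$c_kf(y^k)\le p(y^k)\le\min p+\Delta_k/2\le c_kf^*+(D^2+1)/2 .$$

The exact minimizer $y^*$ of $p$ satisfies $\check p(y^*)\le p(y^k)=\check p(\check y)+\Delta_k/2$. Hence $\|y^*-\check y\|^2\le\Delta_k\le1$, and so $c_k\|v^k\|\le D+1$. Finally, $2c_k\varepsilon_k\le\Delta_k$. This proves the bound on $\delta_k$.

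Whether or not (3) holds, we have

$$\|x^{k+1}-y^k\|\le\sqrt{\Delta_k}/\sigma\le\frac1{\sigma\sqrt{c_k}} . \tag{23}$$

All cluster points of $\{x^k\}$ therefore belong to $S$. Fejér monotonicity and (23) give the convergence of both sequences.

Since $x^k$ and $r$ stay bounded, $W=O(c_k)$. The target scale of the Inner Step thus has logarithm at most $2\log c_k+O(1)$. Also

$$\sum_{i\le k+1}\log c_i\le4\log c_k .$$

Proposition 4 now gives the bound on $n_k$ in item 1.

If $f$ is definable, apply Theorem 10 to the family (20). It shows that iteration $i$ costs $o(\log c_i)$ oracle calls. Summing gives item 2.

For item 3, Fejér monotonicity implies $\|x^{k+1}-\bar x\|\le2\operatorname{dist}(x^{k+1},S)$. By (23) and the error bound, the right-hand side is $O(c_k^{-1/2}+c_k^{-\theta})$. The assertion follows from item 2. ∎

The error bound in item 3 holds automatically when $f$ is semialgebraic or globally subanalytic, and more generally when the structure is polynomially bounded. This is the Łojasiewicz inequality, see [6]. The algorithm does not need to know $\theta$, and $\bar x$ need not be isolated.

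Functions with infinite values can be treated through their proximal mapping at a single fixed parameter.

**Corollary 13** *Let $F:R^n\to R\cup\{+\infty\}$ be a closed proper convex function which has a definable epigraph and attains its minimum. Suppose that an oracle returns $\operatorname{prox}_F(x)$ and the value of $F$ at that point. Then a point with $F\le\min F+\delta$ can be found with $o(\log(1/\delta))$ calls.*

**Proof.** The Moreau envelope $f(x):=\min_y\{F(y)+\frac12\|y-x\|^2\}$ is finite, convex and definable, and $\min f=\min F$. The oracle supplies its value and its gradient $x-\operatorname{prox}_F(x)$. Apply Theorem 12, and note that $F(\operatorname{prox}_F(y^k))\le f(y^k)$. ∎

We next consider the complementarity problem

$$x\in\mathcal K,\qquad Qx+q\in\mathcal K^*,\qquad\langle x,Qx+q\rangle=0. \tag{24}$$

Here $\mathcal K\subset R^n$ is a closed convex cone with dual cone $\mathcal K^*$, and $Q$ is positive semidefinite but not necessarily symmetric. This includes the optimality conditions of linear and convex quadratic programs over products of polyhedral, second-order, semidefinite, power and exponential cones. All these cones are definable.

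**Corollary 14** *Suppose that $\mathcal K$ is definable and that* (24) *has a solution. Apply Algorithm 4.1 to*

$$f(x):=\operatorname{dist}(x,\mathcal K)+\operatorname{dist}(Qx+q,\mathcal K^*)+\max\{0,\langle x,Qx+q\rangle\}.$$

*Then $\{y^k\}$ converges to a solution of* (24). *The natural residual $\|y^k-P_{\mathcal K}(y^k-Qy^k-q)\|$ falls below $\delta$ after $o(\log(1/\delta))$ projections onto $\mathcal K$.*

**Proof.** The function $f$ is convex and definable, $f^*=0$, and $S$ is the solution set of (24). Since $P_{\mathcal K^*}(w)=w+P_{\mathcal K}(-w)$, an oracle call costs two projections onto $\mathcal K$.

For $x\in\mathcal K$ and $w\in\mathcal K^*$, put $a:=P_{\mathcal K}(x-w)$ and $a':=a-(x-w)$. Then $a'\in\mathcal K^*$ and $\langle a,a'\rangle=0$, so

$$\|x-a\|^2=\langle x-a,w-a'\rangle\le\langle x,w\rangle .$$

Apply this to $x=P_{\mathcal K}(y^k)$ and $w=P_{\mathcal K^*}(Qy^k+q)$. These points lie within distance $f(y^k)$ of $y^k$ and $Qy^k+q$, respectively. Since $\{y^k\}$ is bounded and projections are nonexpansive, the natural residual at $y^k$ is $O(\sqrt{f(y^k)})$. The assertion follows from Theorem 12. ∎

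Strict feasibility, strict complementarity and uniqueness play no role in this result.

We conclude by showing that definability cannot be replaced by the strong semismoothness used in [25], or by any finite order of smoothness. The proof is a smooth version of the resisting oracle of [18].

**Proposition 15** *Let $d\ge3$ be an integer, and put $\omega:=8^{-d-2}$. For every deterministic algorithm on $R$ there is a convex $C^d$ function $f$, attaining its minimum, such that the query points $x_0,x_1,\dots$ satisfy*

$$f(x_k)-f^*\ge3\omega^{k+1}\qquad\text{for all }k.$$

*This holds even if the oracle returns all derivatives up to order $d$.*

**Proof.** Let $\pi(s):=\frac12+8^{-d}(s-\frac14)^2$. Let $\vartheta$ be a convex $C^\infty$ function with $\vartheta(s)=|s|$ for $|s|\ge1/8$. The smoothed maximum

$$\zeta(s):=\tfrac12\big(s^2+\pi(s)+\vartheta(s^2-\pi(s))\big)$$

is convex and $C^\infty$, and it equals $\pi$ on $[0,1/2]$. The function $\eta(s):=\zeta(s)-s^2$ is nonnegative and has compact support in $(-1,1)$.

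Define affine functions

$$\ell_0(x):=\pm x,\qquad\ell_{k+1}:=\pm8(\ell_k-\tfrac14),$$

with signs to be chosen. Put $f_0(x):=x^2$ and $f_{k+1}:=f_k+\omega^k\,\eta\circ\ell_k$. By induction, $f_k$ is convex, and

$$f_k=C_k+\omega^k\ell_k^2\quad\text{on }\{|\ell_k|\le2\}$$

for some constant $C_k$. Indeed, $f_{k+1}=C_k+\omega^k\zeta\circ\ell_k$ on this interval, while $f_{k+1}=f_k$ on $\{|\ell_k|\ge1\}$. The identity for $k+1$ follows because $|\ell_{k+1}|\le2$ means $\ell_k\in[0,1/2]$.

Since $8^d\omega<1$, the series of corrections converges uniformly together with its first $d$ derivatives. The limit $f$ is convex and $C^d$, and $f(x)\ge x^2$.

When the algorithm queries $x_k$, choose the sign of $\ell_k$ so that $\ell_k(x_k)\le0$, and answer according to $f_{k+1}$. All later corrections are supported in

$$\{|\ell_{k+1}|<1\}=\{1/8<\ell_k<3/8\},$$

so this answer is valid for $f$. The convex function $f_{k+1}$ has its minimum where $\ell_k=1/4$. Hence $f(x_k)$ is at least the value of $f_{k+1}$ where $\ell_k=0$, which is $C_{k+1}+4\omega^{k+1}$. Evaluating $f$ where $|\ell_{k+1}|=1$ gives $f^*\le C_{k+1}+\omega^{k+1}$. ∎

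**Remark 16** *Function values are essential in Theorem 12. For the semialgebraic operator $T=\partial|\cdot-a|$, an element of $T(x)$ at $x\neq a$ reveals only on which side of $x$ the solution lies, and bisection cannot be improved in the worst case. So the theorem does not extend to all definable maximal monotone operators given by their values alone. We have not settled whether it extends to all definable Lipschitz-continuous monotone equations.*
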